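# On the Radius of the Feasible Set in Non-Interactive Source Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In non-interactive source simulation (NISS), the feasible distributions with given marginals form a star-convex set around the product distribution. The size of this star is studied. Its radius is the largest $\epsilon$ such that every target within a factor $1\pm\epsilon$ of the product of its marginals is feasible. For every finite source with maximal correlation $0<\rho<1$, the radius is shown to be $k^{-\theta+o(1)}$ when Alice has $k$ output symbols and Bob's output alphabet is unrestricted. The exponent $\theta$ is given by a single-letter formula, and equals $\frac{1-\rho^2}{2(1+\rho^2)}$ for the doubly symmetric binary source. For this source the radius is determined up to logarithmic factors. For Gaussian sources the same estimate is proved even when both agents have $k$ symbols. In contrast, outer bounds assembled from inequalities on $\mathbb E[f(U)g(V)]$, including maximal correlation and hypercontractivity, accept a ball of constant radius. For finite sources with two alphabets of size $k$, polynomial decay is proved, but the exact exponent is left open.

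## I. Introduction

In the NISS problem, Alice and Bob observe $X^d$ and $Y^d$, where the pairs $(X_i,Y_i)$ are independent with distribution $P_{X,Y}$. Without communicating, they must produce outputs whose joint distribution approaches a target $Q_{U,V}$ as $d$ grows.

Witsenhausen [3] showed that maximal correlation limits the feasible targets. Kamath and Anantharam [4] obtained further restrictions from hypercontractivity, and Yu and Tan [5] gave Fourier-analytic bounds for binary outputs. The approximate problem is decidable [6], [7], and Wang [8] recently gave polynomial sample bounds. For general output alphabets, Shirani and Heidari [1] showed that the feasible set with fixed marginals is star-convex; see also [2]. They derived inner bounds from segments through the center of the star, and a computable outer bound by adding estimates on the correlations of output indicators. These results do not say how large a neighborhood of the center is feasible.

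The closest quantitative work concerns one particular target, a common random variable. Bogdanov and Mossel [9] showed that, for the doubly symmetric binary source (DSBS), the best probability of agreeing on a uniform element of $[k]$ is $k^{-(1-\rho)/(1+\rho)+o(1)}$. Bavarian, Gavinsky and Ito [10] studied related agreement problems for general sources. We are not aware of an earlier upper bound on the radius that tends to zero with the alphabet size.

In this paper, we determine how far an inner bound around the center can be pushed, and how far the computable outer bounds are from that limit. The contributions are as follows.

- For finite sources with $0<\rho<1$ and an unrestricted alphabet for Bob, we find the exact exponent $\theta$ of the radius (Theorem 1). For the DSBS, $\theta<\frac{1-\rho}{1+\rho}$, so the optimal scheme does polynomially better than first agreeing on Alice's output.
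- For Gaussian sources, we find the radius up to logarithmic factors for all pairs of alphabet sizes (Theorem 2). The proof uses a stochastic representation of the output distribution that may be of independent interest.
- For the finite sources above, we give targets that satisfy every valid bound on $\mathbb E[f(U)g(V)]$, yet stay at constant distance from the feasible set. We also give infeasible targets that become feasible as soon as Alice's alphabet is reduced from $k$ to $k^{1-\gamma}$ symbols (Theorem 3).

*Notation:* We write $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. Logarithms and the divergence $D(\cdot\|\cdot)$ are in base $e$. As in [1], $d_{TV}$ is the $\ell_1$ distance. For matrices, $\langle H,R\rangle=\sum_{u,v}H(u,v)R(u,v)$. The norm $\|f\|_p$ of a function is taken under the source distribution, and $|x|_p$ is the $\ell_p$ norm of a vector. Positive constants $c,C$, and those implied by $\asymp$, depend only on the source and may change between occurrences.

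## II. Problem Formulation and Preliminaries

A *finite source* has finite alphabets, marginals of full support, and maximal correlation $\rho\in(0,1)$. The DSBS consists of uniform signs with $\mathbb E[XY]=\rho$. The *Gaussian source* is a standard normal pair with correlation $\rho\in(0,1)$.

A *protocol* consists of a blocklength $d$ and nonnegative functions $(f_u)_{u\in[k]}$, $(g_v)_{v\in[m]}$ with $\sum_u f_u=\sum_v g_v=1$. Its output is $Q(u,v)=\mathbb E[f_u(X^d)g_v(Y^d)]$. A distribution is *feasible* if it is a limit of outputs. Feasibility is preserved by local channels. It is also transitive: a target that is feasible for a feasible pair is itself feasible.

**Definition 1 (Radius).** Let $\mathcal B_\epsilon(Q_U,Q_V)$ be the set of distributions $Q$ with marginals $Q_U,Q_V$ such that
$$|Q(u,v)-Q_U(u)Q_V(v)|\le \epsilon\, Q_U(u)Q_V(v)\quad\text{for all }u,v.$$
The radius $r(k,m)$ is the largest $\epsilon\in[0,1]$ such that every member of $\mathcal B_\epsilon(Q_U,Q_V)$ is feasible, for all $Q_U$ on $[k]$ and $Q_V$ on $[m]$. We set $r(k)=\inf_m r(k,m)$.

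The radius is non-increasing in $k$ and $m$. It is also the largest fraction of the way that the agents can always move from the center $Q_UQ_V$ towards a target $Q\le 2Q_UQ_V$ with the same marginals.

**Hypercontractivity.** For a finite source, let $\mathcal R$ be the compact set of $(\lambda,\mu)\in[0,1]^2$ such that
$$\lambda D(\nu_X\|P_X)+\mu D(\nu_Y\|P_Y)\le D(\nu\|P_{X,Y})\quad\text{for all distributions }\nu. \tag{1}$$
We use three standard facts.

- For $\lambda\in(0,1]$ and $\mu\in(0,1)$, condition (1) holds if and only if $\|\mathbb E[f(X)|Y]\|_{1/(1-\mu)}\le\|f\|_{1/\lambda}$ for all $f$ [11], [12].
- If a conditional expectation operator is a contraction from $L^p$ to $L^s$ with $1\le p\le s$, then so are its tensor powers [13].
- For the DSBS, $\mathcal R$ is given by $(1-\lambda)(1-\mu)\ge\rho^2\lambda\mu$ [13].

**Definition 2 (Radius Exponent).** Let
$$\theta=\max\{\lambda+\mu-1:(\lambda,\mu)\in\mathcal R,\ \mu\le\tfrac12\},\qquad \theta_\rho=\frac{1-\rho^2}{2(1+\rho^2)}.$$

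We have $\theta<1/2$. Indeed, $(1,\frac12)$ violates (1) for any $\nu=\nu_XP_{Y|X}$ with $\nu_Y\ne P_Y$, and such a $\nu$ exists because $\rho>0$. For the DSBS, on the upper boundary of $\mathcal R$,
$$\lambda+\mu-1=\frac{(1-\rho^2)\mu(1-\mu)}{1-(1-\rho^2)\mu}.$$
This increases on $[0,\frac12]$, so $\theta=\theta_\rho$.

## III. An Inner Bound

The first lemma turns one pair of rare correlated events into a feasible ball. Alice uses a unique-covering rule, as in [9]. Bob does not try to recover her output. Instead he combines all his observations through a Riesz-type product, which makes the simulation exact.

**Lemma 1.** *Let $A$ and $B$ be events determined by Alice and by Bob, respectively, from finitely many samples and private coins. If $P(A)=1/(2k)$ and $P(B|A)\ge P(B)$, then*
$$r(k)\ge\frac{P(B|A)-P(B)}{120\sqrt{1+kP(B)}}. \tag{2}$$

*Proof.* Let $\epsilon$ be the right side of (2). Write the target as $Q_U(u)Q_V(v)(1+\epsilon h(u,v))$, discarding symbols of probability zero. Then $|h|\le1$, and $h$ has mean zero in each variable. The agents use $2k$ independent copies $(A_j,B_j)$ of the events.

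*Alice.* Assign to each $u$ its own set $\mathcal J_u$ of $\lceil kQ_U(u)\rceil$ indices. This is possible because these sizes sum to at most $2k$. Let $E_j$ be the event that $A_j$ occurs and no other $A_i$ does. Its probability is
$$\pi=\tfrac1{2k}\big(1-\tfrac1{2k}\big)^{2k-1}\ge\tfrac1{6k}.$$
On $E_j$ with $j\in\mathcal J_u$, Alice *commits* to $U=u$ with probability $Q_U(u)/(6\pi|\mathcal J_u|)\le1$. If she does not commit, she outputs a fresh sample from $Q_U$. She commits to $u$ with total probability $Q_U(u)/6$, so $U\sim Q_U$.

*Bob.* Put $\beta_1=P(B|A)$ and $\beta_0=P(B|A^c)\le P(B)$. Let $z_l(t)=1-\beta_l+\beta_le^{\mathrm it}$ for $l=0,1$, and let $t_*=1/(2\sqrt{1+kP(B)})$. For numbers $|t_{j,v}|\le t_*$, define
$$\psi_v=\operatorname{Im}\prod_{j=1}^{2k}\frac{\exp(\mathrm i\,t_{j,v}\mathbb 1_{B_j})}{z_0(t_{j,v})}.$$
Since $|z_0(t)|^2\ge1-\beta_0t^2$ and $2k\beta_0t_*^2\le\frac12$, we have $|\psi_v|\le2$.

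Given $E_j$, the events $B_i$ are independent, and every factor except the $j$th has mean one. Hence
$$\mathbb E[\psi_v|E_j]=\operatorname{Im}\frac{z_1(t_{j,v})}{z_0(t_{j,v})}=\frac{(\beta_1-\beta_0)\sin t_{j,v}}{|z_0(t_{j,v})|^2}.$$
This is a continuous odd function of $t_{j,v}$. Its value at $t_*$ is at least $0.8(\beta_1-\beta_0)t_*\ge48\epsilon$. We may therefore choose the $t_{j,v}$ so that $\mathbb E[\psi_v|E_j]=48\epsilon h(u,v)$ for all $j\in\mathcal J_u$, taking $t_{j,v}=0$ for unassigned $j$. Set
$$\tilde\psi_v=\psi_v-\mathbb E\psi_v,\qquad \phi_v=\frac18\Big(\tilde\psi_v-\sum_{v'}Q_V(v')\tilde\psi_{v'}\Big).$$
Then $|\phi_v|\le1$, $\sum_vQ_V(v)\phi_v=0$ and $\mathbb E\phi_v=0$. Bob outputs $v$ with probability $Q_V(v)(1+\phi_v)$.

*The output.* For $j\in\mathcal J_u$ we have $\mathbb E[\phi_v|E_j]=6\epsilon h(u,v)+c_v$, where $c_v$ does not depend on $u$ or $j$. Thus
$$\mathbb E[\phi_v\mathbb 1(\text{commit to }u)]=Q_U(u)\big(\epsilon h(u,v)+c_v/6\big).$$
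Summing over $u$ and using $\mathbb E\phi_v=0$ gives $\mathbb E[\phi_v\mathbb 1(\text{no commitment})]=-c_v/6$. It follows that $\mathbb E[\phi_v\mathbb 1(U=u)]=\epsilon Q_U(u)h(u,v)$, so the output equals the target. ∎

**Lemma 2.** *For a finite source, $r(k)\ge k^{-\theta-o(1)}$. For the DSBS and the Gaussian source, $r(k)\ge ck^{-\theta_\rho}/\sqrt{\ln k}$ for all $k\ge2$.*

*Proof.* See Appendix A, where the events $A$ and $B$ are constructed. ∎

## IV. A Matching Outer Bound

The outer bound uses one linear functional with random signs.

**Definition 3 (Sign Test).** A *sign test of value $W$* is a matrix $H\in\{-1,1\}^{k\times m}$ with zero row and column sums, such that $\langle H,Q\rangle\le W$ for every feasible $Q$ with uniform marginals.

By continuity, it suffices to check the inequality for *balanced* protocols, meaning those with $\mathbb Ef_u\le2/k$ and $\mathbb Eg_v\le2/m$.

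For $\epsilon\in[0,1]$, the distribution
$$Q_\epsilon=\frac{1+\epsilon H}{km}$$
has uniform marginals, lies in $\mathcal B_\epsilon$, and satisfies $\langle H,Q_\epsilon\rangle=\epsilon$. Hence a sign test of value $W$ gives $r(k,m)\le W$. Moreover,
$$d_{TV}(Q_\epsilon,Q)\ge(\epsilon-W)/3\quad\text{for every feasible }Q. \tag{3}$$
To see this, let $\Delta$ be the left side. Each agent can make its marginal uniform by changing its output with probability at most $\Delta/2$. The resulting distribution is feasible and within $3\Delta$ of $Q_\epsilon$.

It is classical that a random sign matrix has small bias under product distributions of high entropy [15]. We need an extension to a larger class of matrices. Let $\|R\|_{\rm rc}$ be the sum of the Euclidean norms of all rows and all columns of $R$. Let $\mathcal K_L$ be the set of $k\times m$ matrices
$$R(u,v)=\alpha_u\beta_v\exp\langle a_u,b_v\rangle,$$
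where $\alpha_u,\beta_v$ are real and $a_u,b_v$ are vectors of squared norm at most $L$ in a real Hilbert space.

**Lemma 3.** *Let $k\le m$ be even positive integers and let $L\ge1$. There is $H\in\{-1,1\}^{k\times m}$ with zero row and column sums such that*
$$|\langle H,R\rangle|\le C\big(L+\sqrt{\ln m}\big)\|R\|_{\rm rc}\quad\text{for all }R\in\mathcal K_L,$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix B. ∎

**Lemma 4.** *For a finite source, $\theta>0$. There is $\delta_0>0$ such that, for all even $k\le m$ and $0<\delta\le\delta_0$, there is a $k\times m$ sign test of value*
$$C\sqrt{\ln m}\,\big(k^{-\theta+C\delta}+m^{-c\delta}\big).$$

*Proof.* We first compare nearby norms. Let $f\ge0$ be a function of $X$ with $\max f=1$. Then
$$\tfrac{d}{dt}\ln\|f\|_t=t^{-2}D(P_t\|P_X),\qquad P_t\propto f^tP_X.$$
Uniformly in $f$ and $t\in[1,2]$, we have $\|f\|_t\asymp1$. By Pinsker's inequality and the $\chi^2$ upper bound on divergence,
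$$D(P_t\|P_X)\asymp\operatorname{Var}(f^t)\asymp(1-\min f)^2\asymp\operatorname{Var}f.$$
Therefore, uniformly in $s\in[1,2]$ and $1\le t\le t'\le2$,
$$\|f\|_{t'}^s-\|f\|_t^s\asymp(t'-t)\operatorname{Var}f. \tag{4}$$
The same holds for functions of $Y$. By homogeneity, it suffices to check the norm inequalities below for functions normalized in this way.

By maximal correlation and (4),
$$\|\mathbb E[f|Y]\|_2^2\le\|f\|_2^2-(1-\rho^2)\operatorname{Var}f\le\|f\|_{2-c}^2.$$
Thus $(\frac1{2-c},\frac12)\in\mathcal R$, and $\theta>0$. Let $(\lambda,\mu)$ attain $\theta$, and put $p=1/\lambda$ and $s=1/(1-\mu)$. Then $1\le p<s\le2$ and $1/p-1/s=\theta$.

We now use a dependence-breaking variable, as in parallel repetition [16]. Let $Z=(0,X)$ with probability $\delta$, and $Z=(1,Y)$ otherwise, the choice being independent of the source. For small $\delta$, (4) gives
$$\|\mathbb E[f(X)|Z]\|_s^s\le\delta\|f\|_s^s+(1-\delta)\|f\|_p^s\le\|f\|_{p+C\delta}^s,$$
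$$\|\mathbb E[g(Y)|Z]\|_2^2\le\|g\|_2^2-\delta(1-\rho^2)\operatorname{Var}g\le\|g\|_{2-c\delta}^2.$$
Choose $\delta_0$ so that $p+C\delta_0\le s$ and $c\delta_0\le1$. Both inequalities then tensorize.

For a balanced protocol, define the random probability vectors
$$\mathbf f=(\mathbb E[f_u|Z^d])_u,\qquad \mathbf g=(\mathbb E[g_v|Z^d])_v.$$
Given $Z^d$, one member of each pair $(X_i,Y_i)$ is known, so $X^d$ and $Y^d$ are conditionally independent. Hence $Q=\mathbb E[\mathbf f\mathbf g^{\mathsf T}]$. Since $\|f_u\|_t\le(2/k)^{1/t}$ and $\|g_v\|_t\le(2/m)^{1/t}$,
$$\mathbb E|\mathbf f|_2\le(\mathbb E|\mathbf f|_s^s)^{1/s}\le2k^{\frac1s-\frac1{p+C\delta}}\le2k^{-\theta+C\delta},$$
$$\mathbb E|\mathbf g|_2\le2m^{\frac12-\frac1{2-c\delta}}\le2m^{-c\delta/4}.$$
Finally, $\mathbf f\mathbf g^{\mathsf T}\in\mathcal K_1$ and $\|\mathbf f\mathbf g^{\mathsf T}\|_{\rm rc}=|\mathbf f|_2+|\mathbf g|_2$. Lemma 3 completes the proof. ∎

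**Theorem 1.** *For every finite source with $0<\rho<1$, we have $0<\theta<\frac12$ and, for $k\ge2$,*
$$k^{-\theta-o(1)}\le r(k)\le Ck^{-\theta}\ln k,\qquad r(k,k)\le Ck^{-c}.$$
*For the DSBS,*
$$\frac{c\,k^{-\theta_\rho}}{\sqrt{\ln k}}\le r(k)\le C\,k^{-\theta_\rho}\ln k .$$

*Proof.* The lower bounds are Lemma 2. For the upper bounds, monotonicity lets us assume that $k$ is even and large. In Lemma 4, take $\delta=1/\ln k$, and let $m$ be the least even integer with $m\ge k$ and $m^{-c\delta}\le1/k$. Then $\ln m=O(\ln^2k)$, and the test has value $O(k^{-\theta}\ln k)$. Taking instead $m=k$ and a small fixed $\delta$ gives a test of value $O(k^{-c})$. ∎

**Remark 1.** A sign test also bounds the convex hull of the feasible set with uniform marginals. Replacing each fixed-marginal set by its convex hull therefore changes $r(k)$ by at most a factor $k^{o(1)}$.

## V. Gaussian Sources with Equal Output Alphabets

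Lemma 4 reveals almost all of $Y^d$, and compensates by giving Bob a larger alphabet. With equal alphabets, we need to treat Alice as if only $Y^d$ had been revealed, and at the same time treat Bob as if only $X^d$ had been revealed. For the Gaussian source this can be done by replacing product distributions with matrices in $\mathcal K_L$.

**Lemma 5.** *Consider a balanced protocol for the Gaussian source with $m=k\ge2$. Assume that the functions $f_u,g_v$ are smooth, bounded away from zero, and have bounded derivatives of every order. Then its output can be written as $Q=\mathbb E[R'+R'']$, where $R',R''$ are random nonnegative matrices with*
$$R'\in\mathcal K_{16\ln k},\qquad\mathbb E\|R'\|_{\rm rc}\le4k^{-\theta_\rho},\qquad\mathbb E\sum_{u,v}R''(u,v)\le\frac2k.$$

*Proof.* See Appendix C. ∎

**Theorem 2.** *For the Gaussian source with $0<\rho<1$, and all $m\ge k\ge2$,*
$$\frac{c\,k^{-\theta_\rho}}{\sqrt{\ln k}}\le r(k,m)\le C\,k^{-\theta_\rho}\ln k .$$

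*Proof.* The lower bound is Lemma 2. For the upper bound, we may assume that $m=k$ is even. Take $H$ from Lemma 3 with $L=16\ln k$.

Given a balanced protocol, replace $f_u$ by $(1-\gamma)T_{1-\gamma}f_u+\gamma/k$, where $T_{1-\gamma}$ is the Ornstein–Uhlenbeck noise operator, and do the same for $g_v$. The new protocol satisfies the hypotheses of Lemma 5. Its output $Q$ thus obeys
$$\langle H,Q\rangle\le Ck^{-\theta_\rho}\ln k+2/k.$$
As $\gamma\to0$, this output tends to the original one. ∎

**Remark 2.** The signs of a Gaussian pair with correlation $\rho'=\sin(\pi\rho/2)$ form a DSBS with correlation $\rho$. For the DSBS, Theorems 1 and 2 therefore give
$$c\,k^{-\theta_\rho}/\sqrt{\ln k}\le r(k,k)\le C\,k^{-\theta_{\rho'}}\ln k.$$
Both exponents are $\frac12-\Theta(\rho^2)$ as $\rho\to0$, but they are not equal.

## VI. Limits of Computable Outer Bounds

**Definition 4 (Product Tests).** A target $Q$ *passes all product tests* if, for all real functions $f,g$, there is a feasible $Q'$ with the same marginals such that $\mathbb E_{Q'}[f(U)g(V)]=\mathbb E_Q[f(U)g(V)]$.

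Such a target satisfies every valid bound on $\mathbb E[f(U)g(V)]$ in terms of $f$, $g$, the marginals and the source. It also satisfies every consequence of such bounds. This covers maximal correlation, forward and reverse hypercontractivity [4], and all binary-output bounds such as [5]. It also covers any bound obtained, as in [1, Theorem 2], by adding estimates on individual indicator correlations, however sharp those estimates are.

**Theorem 3.** *Fix a finite source with $0<\rho<1$.*

**i)** *The constant $r(2)$ is positive, and every member of $\mathcal B_{r(2)/4}$ passes all product tests, whatever the alphabets and marginals.*

**ii)** *For all large even $k$, some target on $[k]\times[k]$ with uniform marginals passes all product tests and is at distance at least $r(2)/13$ from every feasible distribution.*

**iii)** *For each $\gamma\in(0,1)$ and all large even $k$, there is an infeasible target on $[k]\times[m]$, for some $m$, that becomes feasible whenever $U$ is passed through a channel with at most $k^{1-\gamma}$ outputs.*

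*Proof.* i) Positivity follows from Theorem 1 and monotonicity. We may assume that $f$ and $g$ have mean zero. For $Q\in\mathcal B_\epsilon$,
$$|\mathbb E_Q[fg]|\le\epsilon\,\mathbb E|f|\,\mathbb E|g|.$$
Let $S=\{f>0\}$ and $T=\{g>0\}$. For $|t|\le r(2)$, define
$$Q'=Q_UQ_V\big(1+t(\mathbb 1_S-Q_U(S))(\mathbb 1_T-Q_V(T))\big).$$
This distribution is obtained by local channels from a binary pair in $\mathcal B_{|t|}$, so it is feasible. Also $\mathbb E_{Q'}[fg]=\frac t4\mathbb E|f|\,\mathbb E|g|$. When $\epsilon\le r(2)/4$, some admissible $t$ gives the required equality.

ii) Take $Q_\epsilon$ with $\epsilon=r(2)/4$, for the $k\times k$ test in the proof of Theorem 1. Its value tends to zero, so (3) and part i) apply.

iii) Take the test of value $W=Ck^{-\theta}\ln k$ from the same proof. Then $Q_{2W}$ is infeasible. A channel applied to $U$ maps $\mathcal B_{2W}$ into the corresponding ball for the new marginals. By Theorem 1, $2W\le r(\lfloor k^{1-\gamma}\rfloor)$ for large $k$. ∎

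## VII. Conclusion

For finite sources with $0<\rho<1$, the feasible ball around the product distribution has radius $k^{-\theta+o(1)}$ when Alice has $k$ symbols and Bob's alphabet is unrestricted. No inner bound can improve this exponent, and outer bounds built from product tests overestimate the radius by a factor $k^{\theta+o(1)}$. For Gaussian sources the sharp exponent is already reached with equal alphabets. We have not proved this for finite sources, and Remark 2 records the remaining gap for the DSBS.

## Appendix A: Proof of Lemma 2

*Finite sources.* Fix $\theta'\in(\theta,\frac12)$. Consider the triples
$$x=\big(D(\nu_X\|P_X),\,D(\nu_Y\|P_Y),\,D(\nu\|P_{X,Y})\big),\qquad\nu\ll P_{X,Y},$$
together with the triple $(1,0,1)$.

The segment from $(\frac12+\theta',\frac12)$ to $(1+\theta',0)$ is disjoint from $\mathcal R$. So for each of its points, some triple satisfies $\lambda x_1+\mu x_2>x_3$; the triple $(1,0,1)$ serves when $\lambda>1$. By compactness, finitely many triples suffice. By the minimax theorem, a single convex combination $x$ of them works on the whole segment. In particular,
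$$(\tfrac12+\theta')x_1+\tfrac12x_2>x_3,\qquad(1+\theta')x_1>x_3.$$
Hence $x_1>0$. Rescaling to $x_1=1$ gives
$$x_3-x_1+\tfrac12(1-x_2)_+<\theta',\qquad x_3-x_1<x_2. \tag{5}$$
Shrink $x$ slightly, so that $x_1<1$ and (5) still holds.

Now $x$ is a finite combination of triples with positive weights, and we realize each term independently.

- For a term of weight $w$ coming from $\nu$, use $\lfloor w\ln k\rfloor$ samples, and fix joint types supported within $\nu$ that converge to $\nu$. Each agent checks that its sequence has the corresponding marginal type.
- For the term $(1,0,1)$ with weight $w$, Alice checks a private coin with success probability $k^{-w}$.

Let $A$ and $B$ be the events that all of Alice's and all of Bob's checks succeed. By the method of types,
$$P(A)=k^{-x_1+o(1)},\qquad P(B)=k^{-x_2+o(1)},\qquad P(B|A)\ge k^{-(x_3-x_1)-o(1)}.$$
Since $x_1<1$, a further private coin reduces $P(A)$ to exactly $1/(2k)$ without changing $P(B|A)$. By (5), $P(B)=o(P(B|A))$, and Lemma 1 gives $r(k)\ge k^{-\theta'}$ for large $k$. As $\theta'$ can be arbitrarily close to $\theta$, the claim follows.

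*Gaussian source and DSBS.* By monotonicity, we may take $k$ large. Let $\bar\Phi$ be the standard normal tail, and define $s\asymp\sqrt{\ln k}$ by $\bar\Phi(s)=1/(2k)$. For each fixed $x>0$,
$$\bar\Phi(xs)\asymp s^{-1}(s/k)^{x^2},$$
with constants depending on $x$. Put
$$z=\frac{2\rho}{1+\rho^2},\qquad y=\frac{z-\rho}{\sqrt{1-\rho^2}}.$$
Then $0<y<z<1$ and $y^2+\frac12(1-z^2)=\theta_\rho$.

Take $A=\{X>s\}$ and $B=\{Y>zs\}$. Then $P(B)=\bar\Phi(zs)$ and $P(B|A)\ge\bar\Phi(ys)$. In particular, $kP(B)\to\infty$ and $P(B)=o(P(B|A))$. Lemma 1 gives
$$r(k)\ge c\,s^{-1}(s/k)^{\theta_\rho}\ge c\,k^{-\theta_\rho}/\sqrt{\ln k}.$$
By the central limit theorem, the pair $(\mathbb 1_A,\mathbb 1_B)$ is feasible for the DSBS. The same bound therefore holds for that source. ∎

## Appendix B: Proof of Lemma 3

It suffices to find $H$ without the condition on row and column sums. Indeed, $\mathcal K_L$ is closed under setting rows and columns to zero, so the upper-left quarter $H_0$ of such a matrix obeys the same bound. Then $\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}$ obeys it with four times the constant.

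*Step 1: Finite families.* Let $\gamma=1/\lceil kme^{2L}\rceil$ and $\Gamma=\gamma\mathbb Z\cap[-1,1]$. For $J\ge0$, let $\mathcal F_J$ consist of the matrices
$$S(u,v)=\alpha_u\beta_v\prod_{i=1}^J\Big(1+\frac{\sigma_{u,i}\tau_{v,i}}{2L}\Big),\qquad\alpha_u,\beta_v\in\Gamma,\quad\sigma_{u,i},\tau_{v,i}\in\{-1,1\}. \tag{6}$$
Call rows and columns *lines*. Each line carries one of $|\Gamma|2^J$ labels, and an entry is determined by the labels of its two lines. Put $\ell_J=\ln(2m|\Gamma|2^J)$.

Rank all lines of $S$ by decreasing Euclidean norm, $w_1\ge w_2\ge\cdots$. For $n=1,2,4,\dots$ with $n<k+m$, let $S_n$ retain those entries for which the larger of the two ranks lies in $(n,2n]$. Then
$$S=\sum_nS_n,\qquad\|S_n\|_F\le\sqrt n\,w_n.$$
The matrix $S_n$ is determined by the ordered list of the first $\min(2n,k+m)$ lines and their labels. As $S$ ranges over $\mathcal F_J$, it therefore takes at most $e^{2n\ell_J}$ values.

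Let $H$ have independent uniform signs. By Hoeffding's inequality, each such value satisfies
$$|\langle H,S_n\rangle|\le\sqrt{8n\ell_J}\,\|S_n\|_F$$
except with probability $2e^{-4n\ell_J}$. Since $e^{\ell_J}\ge12\cdot2^J$, we have $\sum_{J,n}2e^{-2n\ell_J}<1$. So some $H$ satisfies all these inequalities. Using $\sum_{n=1,2,4,\dots}nw_n\le2\sum_iw_i$, we obtain
$$|\langle H,S\rangle|\le6\sqrt{\ell_J}\,\|S\|_{\rm rc}\quad\text{for all }J\text{ and all }S\in\mathcal F_J. \tag{7}$$

*Step 2: Unbiased sampling.* Let $R\in\mathcal K_L$ have $\alpha_u,\beta_v\in\Gamma$. We use the dual form of Grothendieck's inequality, whose constant is less than 2 [14]. It provides jointly distributed signs $(\sigma_u),(\tau_v)$ with
$$\mathbb E[\sigma_u\tau_v]=\frac{\langle a_u,b_v\rangle}{2L}\quad\text{for all }u,v.$$
Form $S$ as in (6) from $J$ independent copies of these signs, where $J$ is an independent Poisson variable of mean $4L^2$. This is the Poisson estimator of an exponential [17]. The identity $\mathbb E\,x^J=e^{4L^2(x-1)}$ gives
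$$\mathbb ES(u,v)=R(u,v),\qquad\mathbb ES(u,v)^2=e\,R(u,v)^2.$$
By Minkowski's inequality, $(\mathbb E\|S\|_{\rm rc}^2)^{1/2}\le\sqrt e\,\|R\|_{\rm rc}$. Also $\mathbb E\ell_J\le C(L^2+\ln m)$. Taking expectations in (7) and applying the Cauchy–Schwarz inequality proves the bound for $R$.

*Step 3: Rounding.* For a general nonzero $R\in\mathcal K_L$, rescale so that $\max|\alpha_u|=\max|\beta_v|=1$. Some entry then has modulus at least $e^{-L}$, so $\|R\|_{\rm rc}\ge2e^{-L}$. Rounding the $\alpha_u$ and $\beta_v$ to $\Gamma$ changes the entries by a total of at most
$$2\gamma e^Lkm\le\|R\|_{\rm rc}.$$
This changes $\langle H,R\rangle$ by at most $\|R\|_{\rm rc}$ and at most triples $\|R\|_{\rm rc}$. Step 2 now gives the claim. ∎

## Appendix C: Proof of Lemma 5

The drift below is a multiple of the Föllmer drift [18], and Step 3 is a variant of Neveu's martingale proof of hypercontractivity [19]. Here the drifts for all output symbols of both agents are run on one pair of Brownian paths.

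*Step 1: The representation.* Let $(\xi_t,\eta_t)_{t\in[0,1]}$ be standard Brownian motions in $\mathbb R^d$ with correlation $\rho$ in each coordinate. Put
$$\kappa=2\theta_\rho,\qquad q=1+\kappa=\frac2{1+\rho^2},\qquad F_u(t,x)=\mathbb Ef_u(x+\xi_1-\xi_t).$$
The field $\nabla\ln F_u$ is bounded and Lipschitz in $x$. Let $X^u$ be the strong solution of
$$dX^u_t=a_u(t)\,dt+d\xi_t,\qquad X_0^u=0,\qquad a_u(t)=\kappa\nabla\ln F_u(t,X_t^u).$$
Thus $X^u$ and $a_u$ are functionals of $\xi$ alone. Define $Y^v$ and $b_v$ in the same way from $g_v$ and $\eta$. Let
$$\Lambda_u(\xi,\eta)=\exp\Big(-\frac1{1-\rho^2}\int_0^1a_u\cdot d(\xi-\rho\eta)-\frac1{2(1-\rho^2)}\int_0^1|a_u|_2^2\,dt\Big).$$
Define $\Lambda'_v(\xi,\eta)$ symmetrically, with $b_v$ and $\eta-\rho\xi$. Set
$$W_{uv}=\Lambda_u\Lambda'_v\exp\Big(\frac\rho{1-\rho^2}\int_0^1a_u\cdot b_v\,dt\Big).$$

These are the Girsanov densities for the bounded drifts $(a_u,0)$, $(0,b_v)$ and $(a_u,b_v)$, respectively. After reweighting by them, the respective pairs $(X^u,\eta)$, $(\xi,Y^v)$ and $(X^u,Y^v)$ have the original law of $(\xi,\eta)$. Hence $Q=\mathbb ER$, where
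$$R(u,v)=f_u(X_1^u)\,g_v(Y_1^v)\,W_{uv}.$$

*Step 2: Column norms.* Since $dY^v=b_v\,dt+d\eta$, the density factors as
$$W_{uv}=\Lambda'_v(\xi,\eta)\,\Lambda_u(\xi,Y^v).$$
Let $\alpha(\xi,\eta)\in\mathbb R^k$ have entries $\alpha_u=f_u(X_1^u)\Lambda_u(\xi,\eta)$. Column $v$ of $R$ is then
$$\Lambda'_v\,g_v(Y_1^v)\,\alpha(\xi,Y^v).$$
Reweighting by $\Lambda'_v$ and using $\sum_vg_v=1$ gives
$$\mathbb E\sum_v|R(\cdot,v)|_2=\sum_v\mathbb E\big[g_v(\eta_1)\,|\alpha(\xi,\eta)|_2\big]=\mathbb E|\alpha(\xi,\eta)|_2. \tag{8}$$

*Step 3: The second moment.* Write $F_t=F_u(t,X_t^u)$ and $\ell_t=\nabla\ln F_u(t,X_t^u)$. Let $\Lambda_t$ be $\Lambda_u$ with its integrals stopped at time $t$. The function $F_u$ solves the backward heat equation, and $\kappa/(1-\rho^2)=q/2$. Itô's formula therefore gives
$$d\ln F_t=\ell_t\cdot d\xi_t+(\kappa-\tfrac12)|\ell_t|_2^2\,dt,$$
$$d\ln\Lambda_t=-\tfrac q2\,\ell_t\cdot d(\xi_t-\rho\eta_t)-\tfrac{q\kappa}4|\ell_t|_2^2\,dt.$$
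Since $1-\kappa=q\rho^2$,
$$d\ln(F_t^q\Lambda_t^2)=q\rho\,\ell_t\cdot d\eta_t-\tfrac12q^2\rho^2|\ell_t|_2^2\,dt.$$
As $\ell_t$ is bounded, $F_t^q\Lambda_t^2$ is a martingale. Using $f_u\le1$ and $q\le2$,
$$\mathbb E\alpha_u^2\le\mathbb E[F_1^q\Lambda_1^2]=(\mathbb Ef_u)^q\le(2/k)^{1+\kappa}.$$
Thus (8) is at most $2k^{-\theta_\rho}$. The same argument applies to the rows of the same matrix $R$. Hence $\mathbb E\|R\|_{\rm rc}\le4k^{-\theta_\rho}$.

*Step 4: Truncation.* Call row $u$ *bad* if
$$\int_0^1|\nabla\ln F_u(t,X_t^u)|_2^2\,dt>16\ln k,$$
and define bad columns likewise. Let $R'$ be $R$ with its bad lines set to zero, and let $R''=R-R'$. Then $\|R'\|_{\rm rc}\le\|R\|_{\rm rc}$.

For the remaining lines, use the vectors $\sqrt{\rho/(1-\rho^2)}\,a_u$ and $\sqrt{\rho/(1-\rho^2)}\,b_v$ in $L^2([0,1];\mathbb R^d)$. Since $\rho\kappa^2/(1-\rho^2)\le1$, their squared norms are at most $16\ln k$. Hence $R'\in\mathcal K_{16\ln k}$.

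It remains to bound $R''$. Let $M_t=\int_0^t\nabla\ln F_u(s,\xi_s)\cdot d\xi_s$, with quadratic variation $[M]_t$. Reweighting by $W_{uv}$ and summing over $v$ gives
$$\mathbb E\Big[\mathbb 1(u\text{ bad})\sum_vR(u,v)\Big]=\mathbb E\big[f_u(\xi_1)\,\mathbb 1([M]_1>16\ln k)\big]. \tag{9}$$
By Itô's formula, $f_u(\xi_1)=F_u(0,0)\,e^{M_1-[M]_1/2}$. Therefore
$$f_u(\xi_1)\le f_u(\xi_1)^{1/2}\le e^{M_1/2-[M]_1/8}\,e^{-[M]_1/8}.$$
The first factor on the right has mean one, so (9) is at most $k^{-2}$. Summing over the $2k$ lines gives $\mathbb E\sum_{u,v}R''(u,v)\le2/k$. ∎
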